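# Multiagent Policy Gradient in Games with Weakly Dominated Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Truthful mechanisms usually make honesty only weakly dominant, and learning rules such as multiplicative weights can play weakly dominated strategies forever. We show that softmax policy gradient behaves differently. We study independent tabular REINFORCE agents with bounded bandit rewards and decreasing steps, such as $\alpha(t+1)^{-\gamma}$ with $2/3<\gamma\le1$.

Suppose the agents start near the uniform policy in a finite game. With probability $1-O(\alpha^2)$, an agent that abandons any one action abandons all of its weakly dominated actions. On the same event, two agents solve every game that is solvable by one round of weak elimination followed by iterated strict elimination, and they can converge only to a perfect equilibrium. Such games are also solved by any number of agents if each has a strictly dominated action. A second weak round can fail.

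In VCG auctions on matroids, with distinct integer values and bids capped at values, the truthful outcome is learned almost surely from any start. With a single item, the bidder with the $i$-th highest value, $i\ge2$, misreports with probability of order $1/\log^{(i-1)}T$, where $T$ is the sum of the steps and the logarithm is iterated $i-1$ times.

## 1 Introduction

A designer who sets incentives for independent reinforcement learners needs a solution concept that the learners will reach. The paper *Multiagent Reinforcement Learning in Games with an Iterated Dominance Solution* (henceforth IDS) proposes iterated strict dominance. It studies two-action REINFORCE and an importance weighted Monte-Carlo method, and it leaves weak dominance as an open question.

Much of mechanism design depends on that question. In a second-price auction, a losing bidder pays nothing for shading its bid unless the winner makes a mistake. As the winner learns, the evidence against shading disappears, yet the shaded bid sets the price. Multiplicative weights bidders can therefore settle permanently below the Vickrey price (Kolumbus & Nisan, 2022), which has led to proposals to randomize the auction (Aggarwal et al., 2024). Evolutionary dynamics face the same obstacle (Gale et al., 1995).

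Two properties let REINFORCE overcome it. First, its mistakes decay slowly enough that a single opponent's mistakes supply unbounded evidence. Second, evidence against one action amplifies the differences already learned between the others, so a finite amount of evidence can eliminate an action.

**Our contribution:** All results concern tabular softmax policies, bounded rewards and the step sizes in (2). The first three assume a nearly uniform start and hold with probability tending to one as the steps are scaled down.

- In every finite game, the probability of a weakly dominated action is at most a constant times the geometric mean of the agent's action probabilities (Theorem 3.1).
- In games with weakly dominant actions, an agent learns to play one whenever a mistake by at most one opponent gives it something to lose (Theorem 3.2).
- The agents solve every game solvable by the Dekel–Fudenberg procedure, provided there are two agents or each has a strictly dominated action (Theorem 3.3). A designer who can levy fines can always arrange the latter.
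- In matroid auctions with distinct integer values and no overbidding, the VCG outcome is learned almost surely from any start (Theorem 4.2). For a single item we determine each loser's rate up to constants (Theorem 6.2).

Section 7 shows that the general results can fail with a second weak round, with evidence that needs two simultaneous mistakes, or with a biased start.

### 1.1 Preliminaries

A **normal form game** has $n\ge2$ agents, finite action sets $S_i$ of sizes $k_i$, and utilities $u_i$, extended multilinearly to mixed strategies. A mixed strategy $\sigma$ **weakly dominates** $\rho$ if $u_i(\sigma,b)\ge u_i(\rho,b)$ for all $b\in S_{-i}$, with strict inequality for some $b$. We call such a $b$ a **witness**. A strategy is **admissible** if no mixed strategy weakly dominates it.

An action is **dominant** if it is a best reply to every profile. Let $D_i$ be the set of dominant actions. If $D_i$ is nonempty, it equals the set of admissible actions. Every profile has an admissible best reply: among its best replies, take one that does best against the uniform distribution. Hence, if only one action is admissible, that action is dominant.

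The **Dekel–Fudenberg procedure** (Dekel & Fudenberg, 1990) starts with one weak round, which leaves the sets $S_i^1$ of admissible actions. Strict rounds follow. The set $S_i^{m+1}$ is obtained from $S_i^m$ by removing each action that is strictly worse than some mixed strategy against all of $S_{-i}^m$. The game is **DF-solvable** if a single profile survives.

In a two-player game, a Nash equilibrium is **(trembling-hand) perfect** if and only if both of its strategies are admissible (van Damme, 1991, Theorem 3.2.2).

## 2 Multi-Agent RL and Weakly Dominated Strategies

### 2.1 REINFORCE agents in normal form games

Agent $i$ holds logits $x_{i,t}$ and uses the policy $p_{i,t}=\mathrm{softmax}(x_{i,t})$. In round $t=0,1,\dots$, the agents draw actions $A_{i,t}\sim p_{i,t}$, independently given the past. Agent $i$ sees only a reward $R_{i,t}$, whose mean given the past and the joint action $A_t$ is $u_i(A_t)$. It applies the REINFORCE update (Williams, 1992):

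$$x_{i,t+1}(a)=x_{i,t}(a)+\alpha_t(R_{i,t}-B_{i,t})\big(\mathbb 1\{A_{i,t}=a\}-p_{i,t}(a)\big).\tag{1}$$

The baseline $B_{i,t}$ is any function of the past, such as zero or a learned critic. We assume $|R_{i,t}|,|B_{i,t}|\le L$. The steps $\alpha_t\in(0,1]$ are deterministic and satisfy

$$T_t:=\sum_{s<t}\alpha_s\to\infty,\qquad V:=\sum_{t\ge0}\alpha_t^2(1+T_t)<\infty.\tag{2}$$

For $\alpha_t=\alpha(t+1)^{-\gamma}$ with $\alpha\le1$ and $2/3<\gamma\le1$, these conditions hold with $V=O(\alpha^2)$.

### 2.2 Learning dynamics in reciprocal coordinates

We omit the agent index when possible. Shifting all logits does not change the policy, and (1) preserves their sum, so we take that sum to be zero. Define

$$y_t(a)=e^{-x_t(a)},\qquad g_t=\Big(\prod_a p_t(a)\Big)^{1/k},\qquad \tau_t=\sum_{s<t}\alpha_sg_s .$$

Then $g_t\le1$ and

$$p_t(a)=\frac{g_t}{y_t(a)},\qquad \prod_a y_t(a)=1,\qquad \frac1{g_t}=\sum_a\prod_{b\ne a}y_t(b).\tag{3}$$

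We use two consequences repeatedly. If $\max_a y_t(a)\to\infty$, then $\min_a p_t(a)\to0$ and so $g_t\to0$. If $y_t$ is bounded, then $g_t$ and all action probabilities are bounded away from zero.

Write $r_t(a)=u_i(a,p_{-i,t})$, extended linearly to mixed strategies, and $\bar r_t=r_t(p_t)$.

**Lemma 2.1.** *For every agent and action,*

$$y_t(a)=y_0(a)+\sum_{s<t}\alpha_sg_s\big(\bar r_s-r_s(a)\big)+e_t(a),\tag{4}$$

*where $e_t(a)$ converges almost surely. For $0<\eta\le1$ we have $\Pr(\sup_t|e_t(a)|>\eta)\le CV/\eta^2$, where $C$ depends only on $L$ and an upper bound on $y_0(a)$.*

*Proof.* Let $\xi_t=x_{t+1}(a)-x_t(a)$, and let $\mathbb E_t$ denote expectation given the past. Then

$$|\xi_t|\le2L,\qquad \mathbb E_t\xi_t=\alpha_tp_t(a)(r_t(a)-\bar r_t),\qquad \mathbb E_t\xi_t^2\le4L^2\alpha_t^2p_t(a).$$

By Taylor's theorem, $y_{t+1}(a)-y_t(a)=-y_t(a)\xi_t+\zeta_t$ with $0\le\zeta_t\le e^{2L}y_t(a)\xi_t^2$. Since $y_t(a)p_t(a)=g_t$, equation (4) holds with

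$$e_t(a)=\sum_{s<t}(m_s+\zeta_s),\qquad m_s=-y_s(a)(\xi_s-\mathbb E_s\xi_s).$$

The same identity gives $\mathbb E_t\zeta_t\le C\alpha_t^2$ and $\mathbb E_tm_t^2\le C\alpha_t^2y_t(a)$. Taking expectations in (4) gives $\mathbb Ey_t(a)\le C(1+T_t)$. Hence $\sum_t\mathbb Em_t^2\le CV$ and $\sum_t\mathbb E\zeta_t\le CV$.

So the martingale $\sum m_s$ is bounded in $L^2$, and the increasing sum $\sum\zeta_s$ is bounded in $L^1$. Both converge almost surely. The inequalities of Doob and Markov give the tail bound. ∎

Subtraction in (4) cancels $\bar r_s$. For any mixed strategies $\rho$ and $\sigma$,

$$\langle\rho-\sigma,y_t\rangle=\langle\rho-\sigma,y_0+e_t\rangle+\sum_{s<t}\alpha_sg_s\big(r_s(\sigma)-r_s(\rho)\big).\tag{5}$$

From now on, unless stated otherwise, positive constants $c,C$ may depend on the trajectory but not on $t$. We write $f_t\asymp h_t$ if $ch_t\le f_t\le Ch_t$ for all large $t$.

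**Lemma 2.2.** *Almost surely, for every agent and action,*

$$y_t(a)\le C(1+\tau_t),\qquad 1+T_t\le C(1+\tau_t)^k,\qquad \sum_t\alpha_tp_t(a)=\infty .$$

*In particular, $\tau_t\to\infty$. The constant depends only on $L$, $k$, $y_0$ and a bound on $\sup_{t,a}|e_t(a)|$.*

*Proof.* The first bound follows from (4). By (3), it gives $1/g_t\le C(1+\tau_t)^{k-1}$. Substituting into $T_t=\sum_{s<t}(\tau_{s+1}-\tau_s)/g_s$ gives the second. Finally,

$$\alpha_tp_t(a)\ge c\,\frac{\tau_{t+1}-\tau_t}{1+\tau_t}\ge c\log\frac{1+\tau_{t+1}}{1+\tau_t},$$

and the right side has an infinite sum. ∎

## 3 Convergence of RL to Admissible Play

### 3.1 Arbitrary games

Let $\mathcal E(\eta)$ be the event that $|y_{i,0}(a)+e_{i,t}(a)-1|\le\eta$ for all $i$, $a$ and $t$. Suppose $\eta\le1$ and all initial logits have absolute value at most $\eta/4$. Then $|y_{i,0}(a)-1|\le\eta/2$, and Lemma 2.1 gives $\Pr(\mathcal E(\eta))\ge1-O(V/\eta^2)$.

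**Theorem 3.1.** *For every finite game and reward bound $L$ there are deterministic constants $\eta_0,C_0>0$ as follows. If all initial logits have absolute value at most $\eta_0/4$, then the event $\mathcal E=\mathcal E(\eta_0)$ has probability at least $1-C_0V$. On $\mathcal E$, for every agent:*

*(a) If $U$ is the support of a weakly dominated mixed strategy, then $\min_{a\in U}p_t(a)\le C_0g_t$ for all $t$. In particular, $p_t(a)\le C_0g_t$ for every weakly dominated action $a$.*

*(b) Once $T_t\ge1$, every action of highest probability is admissible.*

*(c) Every accumulation point of the policy is completely mixed or admissible.*

*Proof.* There are finitely many supports $U$ as in (a). For each, fix a strategy $\rho$ with that support, a strategy $\sigma$ that weakly dominates it, and a witness. Let $\Delta\in(0,1]$ be a lower bound on the payoff gaps at these witnesses. Put

$$k=\max_ik_i,\qquad c_0=\frac1{k(2+2L)^k},\qquad \eta_0=\frac{\Delta c_0^n}4 .$$

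The probability bound was shown above. Now work on $\mathcal E$, and let $t_1$ be the first round with $T_t\ge1$.

For $t<t_1$, equation (4) gives $y_t(a)\le2+2L$. By (3), the quantities $g_t$, $p_t(a)$ and $y_t(a)$ are then all at least $c_0$, for every agent. So each witness has probability at least $c_0^{n-1}$ in these rounds, and together they contribute at least $\Delta c_0^n=4\eta_0$ to the sum in (5).

All later terms are nonnegative, by weak dominance. The first term on the right of (5) is at least $-2\eta_0$. Therefore

$$\langle\rho,y_t\rangle\ge\langle\sigma,y_t\rangle+2\eta_0\qquad\text{for all }t\ge t_1.\tag{6}$$

Some $a\in U$ thus has $y_t(a)\ge2\eta_0$, that is, $p_t(a)\le g_t/(2\eta_0)$. For $t<t_1$ we have $p_t(a)\le1\le g_t/c_0$. This proves (a).

If $U=\{a\}$, then (6) shows that $a$ does not minimize $y_t$. This proves (b).

For (c), suppose $p_t\to q$ along a subsequence and $q$ is not completely mixed. Then $g_t\to0$ along that subsequence. If $q$ were weakly dominated, (a) would force $q$ to vanish somewhere on its own support. ∎

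Since $g_t\le p_t(z)^{1/k}$ for every action $z$, an agent that abandons any action abandons all of its weakly dominated actions. The rest of this section assumes the initialization of Theorem 3.1.

### 3.2 Games with dominant actions

Call agent $i$ **exposed** if there are an agent $j\ne i$ and an action $b_j\in S_j$ such that:

- every agent other than $i$ and $j$ has a dominant action, and
- whenever those agents play dominant actions and $j$ plays $b_j$, the actions of $i$ do not all have the same payoff.

With two agents, every agent that has a non-dominant action is exposed. In general, exposure needs only one of $i$'s actions to be costly. The witnesses against its other actions may require mistakes by all opponents at once.

**Theorem 3.2.** *Almost surely on $\mathcal E$, every exposed agent $i$ with $D_i\ne\emptyset$ satisfies $p_{i,t}(D_i)\to1$.*

*Proof.* Fix $d\in D_i$ and define the nondecreasing sequences

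$$G_t(a)=\sum_{s<t}\alpha_sg_s\big(r_s(d)-r_s(a)\big).$$

Since $\bar r_s\le r_s(d)$, equation (4) shows that $y_t(d)$ is bounded. By (5),

$$y_t(a)=G_t(a)+O(1).\tag{7}$$

Suppose every $G_t(a)$ is bounded. Then $y_t$ is bounded, so $g_t\ge c$. By Theorem 3.1(b), each agent $l\ne i,j$ eventually gives $D_l$ probability at least $1/k_l$. Exposure then gives

$$\sum_a\big(r_t(d)-r_t(a)\big)\ge c\,p_{j,t}(b_j).$$

By Lemma 2.2, $\sum_aG_t(a)\to\infty$, a contradiction.

Hence some $y_t(a)\to\infty$, so $g_t\to0$. Every action outside $D_i$ is weakly dominated, and Theorem 3.1(a) applies. ∎

### 3.3 One weak round followed by strict rounds

Call a game **anchored** if each agent $i$ has an action that is weakly dominated by a strategy for which every profile in $S_{-i}^1$ is a witness. This holds, in particular, if each agent has a strictly dominated action.

**Theorem 3.3.** *Suppose that $n=2$ or that the game is anchored. Almost surely on $\mathcal E$:*

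*(a) Every action removed in a strict round of the Dekel–Fudenberg procedure has probability tending to zero. So does every weakly dominated action of agent $i$, provided the game is anchored or $i$ loses an action in some strict round.*

*(b) If the game is DF-solvable, the policies converge to its solution.*

*(c) If the policies converge, their limit is a Nash equilibrium in admissible strategies. For $n=2$ it is a perfect equilibrium.*

*Proof.* Each agent weights the rounds by its own sequence $\alpha_tg_{i,t}$. Say that an action $a$ of agent $j$ is *negligible for $i$* if

$$\sum_{s<t}\alpha_sg_{i,s}\,p_{j,s}(a)=o(\tau_{i,t}).$$

An action whose probability tends to zero is negligible for every agent.

*Step 1: weakly dominated actions are negligible for all opponents.* Suppose first that the game is anchored. By Theorem 3.1(b), the opponents of $j$ eventually play a profile in $S^1_{-j}$ with probability bounded below. For the anchoring action $z$ of $j$, equation (5) gives $y_{j,t}(z)\ge c\tau_{j,t}-C\to\infty$. Hence $g_{j,t}\to0$, and all weakly dominated actions of $j$ vanish.

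Now suppose the only agents are $i$ and $j$. Let $a$ be a weakly dominated action of $j$, with witness $b\in S_i$. Consider the series

$$\sum_t\alpha_tg_{j,t}\,p_{i,t}(b).$$

If it diverges, (5) gives $y_{j,t}(a)\to\infty$, so $p_{j,t}(a)\to0$. If it converges, the bound $p_{i,t}(b)\ge cg_{i,t}/(1+\tau_{i,t})$ from Lemma 2.2 gives

$$\sum_t\frac{\alpha_tg_{i,t}\,g_{j,t}}{1+\tau_{i,t}}<\infty .$$

By Kronecker's lemma, $\sum_{s<t}\alpha_sg_{i,s}g_{j,s}=o(\tau_{i,t})$. Since $p_{j,s}(a)\le C_0g_{j,s}$, the action is negligible for $i$.

*Step 2: strict rounds.* Suppose all actions removed so far are negligible for all opponents. Let $\sigma$ beat the action $a$ of agent $i$ by at least $\delta>0$ on $S^m_{-i}$. Then

$$r_t(\sigma)-r_t(a)\ge\delta-(\delta+2L)\sum_{j\ne i}p_{j,t}(S_j\setminus S_j^m).$$

By (5), $y_{i,t}(a)\ge\delta\tau_{i,t}-o(\tau_{i,t})\to\infty$. Thus $p_{i,t}(a)\to0$, and the induction continues. Also $g_{i,t}\to0$, so the weakly dominated actions of $i$ vanish. This proves (a).

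*Step 3: solvable games.* Part (a) proves (b), except when $n=2$ and some agent loses no action in a strict round. That agent has a single admissible action, which is therefore dominant. Either it has no other action, or Theorem 3.2 applies.

*Step 4: limits.* Suppose the policies converge to $q$. If $u_i(a',q_{-i})>u_i(a,q_{-i})$, then (5) gives $y_{i,t}(a)\to\infty$, so $q_i(a)=0$. Hence $q$ is a Nash equilibrium.

Suppose $q_i$ is weakly dominated. Theorem 3.1(a) gives $g_{i,t}\ge c$. Then all of $i$'s probabilities are bounded below, and $y_{i,t}$ is bounded. In an anchored game this contradicts Step 1. For $n=2$, let $b$ be a witness against $q_i$. Lemma 2.2 gives $\sum_t\alpha_tg_{i,t}p_{j,t}(b)=\infty$, so $\langle q_i,y_{i,t}\rangle\to\infty$ by (5). This is again a contradiction. ∎

As an example, take Bertrand competition among $n\ge3$ firms with zero costs, prices $\{0,\dots,K\}$, and one unit of demand split among the cheapest firms. No price is strictly dominated, because a rival's price of $0$ makes every payoff zero.

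Price $1$ weakly dominates $0$, and every profile of positive prices is a witness, so the game is anchored. Once $0$ is removed, a highest surviving price $m\ge2$ is strictly worse than playing $m-1$ with probability close to one and $1$ otherwise. So the firms converge to price $1$ almost surely on $\mathcal E$.

## 4 Analysis of Truthful Mechanisms

### 4.1 Adding a decoy

A **decoy** is an extra message that the mechanism treats like an existing one, except that its sender pays a positive fine.

**Corollary 4.1.** *Take a finite mechanism and fixed preferences, and give each agent a decoy. Start the agents at the uniform policy. With probability $1-O(V)$, the following hold. If every agent has a dominant message in the original mechanism, each agent's probability of sending one tends to one. If the original game is DF-solvable, the policies converge to its solution.*

*Proof.* Decoys are strictly dominated, so the new game is anchored and they are removed in the weak round. An opponent's decoy only duplicates an existing contingency. Thus the admissible messages and all later rounds are unchanged. Apply Theorem 3.3. ∎

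The allocation rule needs no randomization, and the expected fine per round tends to zero.

Many mechanisms need no decoy. Consider a second-price auction with bids $\{0,\dots,K\}$, distinct values in $\{1,\dots,K\}$, and uniform tie-breaking. Truth is the only dominant bid. Against truthful opponents, bidding $0$ is costly for the winner and bidding $K$ is costly for each loser. Theorem 3.2 therefore applies to every bidder.

### 4.2 Auctions without overbidding

When overbids are forbidden, a loser has no costly action at the truthful profile. Here we can dispense with both the uniform start and the smallness of $V$.

**The auction.** The feasible sets of winners are the independent sets of a matroid on the bidders. Each bidder belongs to some basis, and none belongs to all bases. Selling one item, or fewer than $n$ identical items, is a special case. Values $v_i$ are distinct positive integers, and bidder $i$ bids $b_i\in\{0,\dots,v_i\}$.

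The VCG mechanism scans the bidders by decreasing bid, with ties in uniformly random order, and accepts each one that keeps the winning set independent. A winner $i$ pays

$$M_i=\max\big\{w: i\in\mathrm{span}\{j\ne i:b_j\ge w\}\big\}$$

and receives reward $v_i-M_i$. Losers receive zero.

**Theorem 4.2.** *In this auction, for any initial logits and any steps satisfying (2), almost surely the probability under the current policies of the truthful allocation and truthful payments tends to one.*

*Proof.* Let $\Pr_t$ denote probability under the policies of round $t$. Bidder $i$ wins if $b_i>M_i$ and loses if $b_i<M_i$. If $b_i=M_i$, it loses with probability at least $1/n$. So for $0\le b<v_i$,

$$\tfrac1n\Pr\nolimits_t(M_i=b)\le r_t(b+1)-r_t(b)\le v_i\Pr\nolimits_t(M_i\in\{b,b+1\}),\tag{8}$$

and summing the lower bounds gives

$$r_t(v_i)-r_t(b)\ge\tfrac1n\Pr\nolimits_t(b\le M_i<v_i).\tag{9}$$

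*Step 1: the limit behavior of one bidder.* By (4), $y_t(v_i)$ is a nonincreasing sequence plus a convergent one. Being positive, it has a finite limit. By (5) and (8), each $y_t(b)-y_t(b+1)$ is a nondecreasing sequence plus a convergent one. Hence each $y_t(b)$ has a limit in $[0,\infty]$, and $y_t(w)\le y_t(b)+C$ whenever $b<w$.

Let $f_i$ be the least bid whose limit is finite.

- If $f_i=0$, call $i$ *frozen* and put $c_i=v_i$. All of its probabilities and all coordinates of $y_t$ are bounded below.
- If $f_i>0$, some $y_t(b)$ tends to zero, because the product is one. Let $c_i\ge f_i$ be the least such bid. Then $g_t\to0$, and all bids below $c_i$ vanish.

In both cases $y_t(b)\ge c$ for $b<c_i$. Therefore, for large $t$,

$$\Pr\nolimits_t(b_i\ge c_i)\ge c,\qquad p_{i,t}(b)\le Cp_{i,t}(w)\quad\text{whenever }b<w\le c_i.\tag{10}$$

Let $W$ be the basis of maximum value, and call the other bidders *losers*. No $j\in W$ is spanned by bidders of higher value, so $M_j<v_j$ at every bid profile. For a loser $i$, let $\Gamma_i\cup\{i\}$ be its fundamental circuit, where $\Gamma_i\subseteq W$. Every member of $\Gamma_i$ has value above $v_i$.

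*Step 2: $c_j>c_i$ for every loser $i$ and every $j\in\Gamma_i$.* Choose $j\in\Gamma_i$ with least $c_j$, and suppose $c_j\le c_i$. Then $c_j<v_j$, so $j$ is not frozen and $y_{j,t}(c_j)\to0$.

By (10), with probability bounded below, all other members of the circuit bid at least $c_j$. In that case $c_j\le M_j<v_j$. Equations (5) and (9) then give $y_{j,t}(c_j)\to\infty$, a contradiction.

*Step 3: each loser is frozen or becomes truthful.* For a loser $i$ and any $w\le c_i$, we claim

$$\Pr\nolimits_t(M_i<w)\le C\Pr\nolimits_t(M_i=w).\tag{11}$$

Take a profile of opposing bids with $M_i<w$, and raise to $w$ every bid in $\Gamma_i$ that is below $w$. The bids above $w$ do not change, so the new profile has $M_i=w$. By Step 2 and (10), its probability is at least a constant times that of the old profile. There are finitely many profiles, so (11) follows.

Suppose $0<f_i<v_i$, and put $w=f_i$. By (8) and (11),

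$$r_t(w)-r_t(w-1)\le C\big(r_t(w+1)-r_t(w)\big).$$

Since $y_t(w)$ is bounded, (5) shows that the right side is summable with weights $\alpha_tg_t$. So is the left side. Hence $y_t(w-1)$ is bounded, contrary to the definition of $f_i$.

Thus $f_i\in\{0,v_i\}$, and $c_i=v_i$ in both cases. If $f_i=v_i$, then $p_{i,t}(v_i)\to1$.

*Step 4: the allocation.* Let $i$ be a loser and $j\in\Gamma_i$. By Steps 2 and 3 and (10), $\Pr_t(M_j\ge v_i)\ge c$. Equations (5) and (9), with Lemma 2.2, give

$$y_{j,t}(b)\asymp1+\tau_{j,t}\qquad\text{for all }b\le v_i.\tag{12}$$

So, with probability tending to one, every member of $\Gamma_i$ bids above $v_i$, for every loser $i$. All losers are then rejected, and the winning set is $W$.

*Step 5: the payments.* Fix $j\in W$. Some loser has $j$ in its fundamental circuit, since $j$ is not in every basis. Let $i$ be the one of highest value.

The span of $W\setminus\{j\}$ contains every bidder other than $j$ whose value exceeds $v_i$, and it contains neither $i$ nor $j$. Hence $M_j\le v_i$ always. Equality holds when the other members of $\Gamma_i\cup\{i\}$ bid at least $v_i$. In particular, the truthful payment is $v_i$.

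The same span shows that $M_i<v_i$ whenever $b_j=0$. By (9), $r_{i,t}(v_i)-r_{i,t}(0)\ge p_{j,t}(0)/n$. If $i$ were frozen, Lemma 2.2 and (5) would give $y_{i,t}(0)\to\infty$, a contradiction. So $i$ becomes truthful, and Step 4 gives $\Pr_t(M_j=v_i)\to1$. ∎

## 5 Conclusion

For REINFORCE agents with small decreasing steps and a uniform start, a designer can rely on one round of weak elimination before the strict rounds, with high probability. With two agents the mechanism needs no change. With more, one decoy per agent suffices.

Our proofs do not cover constant steps, for which the error in Lemma 2.1 need not converge. Does Theorem 4.2 still hold in that case? Are matroids the only feasibility constraints for which it holds? Is there an analogue of Theorem 3.1 for Markov games, where the value of an action also depends on the agent's own later behavior?

## 6 Appendix: Convergence Rates

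Costly actions give a rate that is polynomial in $T_t$.

**Proposition 6.1.** *Assume the initialization of Theorem 3.1, and suppose every agent has a dominant action. Suppose $D_i=\{d\}$, and $m\ge1$ actions of $i$ are strictly worse than $d$ against every profile in $D_{-i}$. Then, almost surely on $\mathcal E$,*

$$1-p_{i,t}(d)=O\big(T_t^{-m/(m+1)}\big).$$

*Proof.* By (6) and (7), $y_t(a)\asymp1+G_t(a)$ for $a\ne d$. Eventually $p_t(d)\ge1/k_i$, so

$$1/g_t\asymp1/y_t(d)\asymp\Pi_t:=\prod_{a\ne d}(1+G_t(a)).$$

Since $\Pi_t$ is nondecreasing, $T_t=\sum_{s<t}(\tau_{s+1}-\tau_s)/g_s\le C(1+\tau_t)\Pi_t$. By Theorem 3.1(b), each of the $m$ costly actions has $1+G_t(a)\ge c(1+\tau_t)$. Hence $T_t\le C\Pi_t^{1+1/m}$. Finally, $1-p_t(d)\le Cg_t\le C/\Pi_t$. ∎

This applies to the second-price auction of Section 4.1. Forbidding overbids changes the rate sharply, because each loser then learns only from simultaneous mistakes by all bidders above it.

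**Theorem 6.2.** *In the auction of Theorem 4.2 with one item and values $v_1>\dots>v_n$, almost surely*

$$1-p_{i,t}(v_i)\asymp\frac1{\log^{(i-1)}T_t}\qquad(i=2,\dots,n),$$

*where $\log^{(m)}$ is the logarithm iterated $m$ times.*

*Proof.* For $i\ge2$, define

$$h_{i,t}=\Pr\nolimits_t(M_i<v_i)=\prod_{j<i}\Pr\nolimits_t(b_j<v_i),$$

$$H_{i,t}=\sum_{s<t}\alpha_sh_{i,s},\qquad \theta_{i,t}=\sum_{s<t}\alpha_sg_{i,s}h_{i,s}.$$

Let $b<v_i$. Equations (9) and (11), with $w=v_i-1$, give $r_t(v_i)-r_t(b)\ge ch_{i,t}$. This difference is also at most $v_ih_{i,t}$. Moreover, $y_t(b)$ is bounded below, because $b<c_i$. Hence (5) gives $y_t(b)\asymp1+\theta_{i,t}$.

With $k=v_i+1$, equation (3) now gives

$$1/g_{i,t}\asymp(1+\theta_{i,t})^{k-1},\qquad p_{i,t}(b)\asymp(1+\theta_{i,t})^{-k}.$$

The increments of $\theta_i$ are at most one, and $H_{i,t}=\sum_{s<t}(\theta_{i,s+1}-\theta_{i,s})/g_{i,s}$. Therefore $1+H_{i,t}\asymp(1+\theta_{i,t})^k$, and

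$$p_{i,t}(b)\asymp\frac1{1+H_{i,t}}\qquad\text{for all }b<v_i.\tag{13}$$

For bidder 1, equation (12) gives $p_{1,t}(b)\asymp g_{1,t}/(1+\tau_{1,t})$ for $b\le v_2$. Summing gives $H_{2,t}\asymp\log\tau_{1,t}$. By Lemma 2.2 and $\tau_{1,t}\le T_t$, this is of order $\log T_t$.

For each $j<i$, all bids of $j$ below $v_i$ have comparable probabilities, by (12) and (13). Thus $h_{i+1,t}\asymp h_{i,t}/(1+H_{i,t})$. Summing and using induction gives $H_{i+1,t}\asymp\log H_{i,t}\asymp\log^{(i)}T_t$. Substituting into (13) completes the proof. ∎

## 7 Appendix: Convergence Issues Without the Assumptions

**Two simultaneous mistakes.** Take three agents with actions $\{0,1\}$ and utilities

$$u_1=s_1,\qquad u_2=s_2,\qquad u_3=s_3(1-s_1)(1-s_2).$$

The game is DF-solvable, but it is not anchored and agent 3 is not exposed. For $j=1,2$, equation (5) gives $y_{j,t}(0)\ge\tau_{j,t}-C$. By (3) and Lemma 2.2,

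$$p_{j,t}(0)\le\min\{1,y_{j,t}(0)^{-2}\}\le C/(1+T_t).\tag{14}$$

Since $\sum_t\alpha_t(1+T_t)^{-2}<\infty$, equation (5) shows that $y_{3,t}(0)-y_{3,t}(1)$ is bounded. The product of these two coordinates is one, so both are bounded. Almost surely, agent 3's weakly dominated action keeps a probability bounded away from zero.

**A second weak round.** Consider the following game, started from uniform policies.

| | I | II | III |
|---|---|---|---|
| $a$ | 1, 4 | 1, 0 | 5, 3 |
| $b$ | 1, 4 | 2, 0 | 1, 3 |
| $z$ | 0, 4 | 0, 5 | 0, 3 |

Removing all weakly dominated actions in each round removes first $z$ and III, then $a$ and II. This leaves $(b,\mathrm I)$. We show that the learners instead converge to $(a,\mathrm I)$ with probability $1-O(V)$.

Use the constants of Theorem 3.1, and work on $\mathcal E(\eta)$ with $\eta=\min\{c_0^2/4,\eta_0/2\}$. For $t<t_1$, equation (5) gives $p_{1,t}(z)\le2p_{1,t}(a)$ and $p_{1,t}(z)\le2p_{1,t}(b)$. Afterwards, $z$ is not a most likely action. So $p_{1,t}(z)\le1/2$ always, and II has a lower expected reward than III.

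Since $y_{2,t}(\mathrm{III})\ge\min\{c_0,2\eta_0\}\ge4\eta$, equation (5) gives $p_{2,t}(\mathrm{II})\le2p_{2,t}(\mathrm{III})$. Hence

$$r_t(a)-r_t(b)=4p_{2,t}(\mathrm{III})-p_{2,t}(\mathrm{II})\ge2p_{2,t}(\mathrm{III}).$$

By (5), $y_{1,t}(b)\ge2c_0^2-2\eta\ge c_0^2$ for $t\ge t_1$. The actions $z$, II and III each trail another action by at least one in every round, so they vanish. Thus $g_{1,t}\to0$, and $b$ vanishes as well.

**A biased start.** Let the column agent earn $1$ from I and $0$ from II. The row agent earns $0$ from $z$ and $1$ from $a$. From $b$ it earns $1$ against I and $1+\kappa$ against II, where $0<\kappa\le1$. So $b$ weakly dominates $a$.

Fix any start that favors $a$ over $b$, so that $\delta=y_{1,0}(b)-y_{1,0}(a)>0$. With probability $1-O(V)$, all errors in Lemma 2.1 are at most $\min\{1,\delta/4\}$. On this event, the argument for (14) and Lemma 2.2 give

$$p_{2,t}(\mathrm{II})\le\frac C{1+T_t},\qquad g_{1,t}\le p_{1,t}(z)^{1/3}\le\frac C{(1+T_t)^{1/9}},$$

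with deterministic constants independent of $\kappa$. By (5), $y_{1,t}(b)-y_{1,t}(a)\ge\delta/2-C\kappa$. For small $\kappa$ this is bounded away from zero, so $p_{1,t}(a)\to1$. The neighborhood of the uniform start in Theorem 3.1 must therefore depend on the game.

## 8 Appendix: Comparison with Existing Results

**Strict dominance.** IDS, Wu et al. (2022) and Nisan & Zerah (2026) study strict elimination, where a payoff gap is present in every round once the earlier eliminations are complete. Step 2 of Theorem 3.3 is the usual induction for that setting.

**Weak dominance.** For regularized learning, Mertikopoulos & Sandholm (2016) show that either a weakly dominated strategy or all of its witnesses become extinct. The second alternative does occur. In the last game of Section 7, run exact multiplicative weights from the uniform start. Then $p_{2,t}(\mathrm{II})\le e^{-T_t}$, so the odds of $a$ against $b$ have a positive limit. From the same start, REINFORCE eliminates $a$ with probability $1-O(V)$, by Theorem 3.2.

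The closest positive result is by Laraki & Mertikopoulos (2013). Their higher order dynamics, started at rest, eliminate weakly dominated strategies, and they draw the connection with the Dekel–Fudenberg procedure. Their result needs no anchoring, but concerns continuous-time dynamics with exact payoffs and added inertia. Ours concerns the ordinary first order REINFORCE update with bandit feedback.

**Auctions.** Feng et al. (2021) obtain truthful bidding when values are redrawn and the learners begin with an exploration phase. With persistent values, Kolumbus & Nisan (2022) show that multiplicative weights misses the second price. Aggarwal et al. (2024) extend this to other deterministic truthful auctions, depending on the bidders' relative learning rates. Theorem 4.2 gives the exact VCG outcome with persistent values, equal learning rates, and no randomization beyond tie-breaking.

**Technique.** Conservation of the sum of the logits is standard, and functions of the logits serve as potentials in single-agent analyses (Baudry et al., 2025; Lattimore, 2026). Mei et al. (2020) use the fact that exact policy gradient keeps the best arm most likely after a uniform start, and Mei et al. (2024) study the persistent exploration of the sampled update. Without its error term, equation (5) describes a log-barrier learner with a state-dependent rate, in the spirit of the reparameterizations of Amid & Warmuth (2020). To our knowledge, the geometric mean bound, its consequences for weak dominance, and the iterated logarithm rates are new.
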